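\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{exam}[thm]{Example}
\newtheorem{ques}[thm]{Question}

\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathsf{err}}
\newcommand{\out}{\mathsf{out}}
\newcommand{\spl}{\mathsf{split}}
\newcommand{\mk}{\mathsf{mark}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\x}{\mathbf{x}}

\title{On the Undecidability of Strong Nash Equilibrium\\ and Pareto Efficiency in Discounted Repeated Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{strong Nash equilibrium} (SNE) is a strategy profile from which no coalition can profitably deviate. Gatti, Rocco, and Sandholm showed that an SNE of a strategic--form game with a fixed number of agents can be verified in polynomial time. We study the same question when the game is repeated with discount factor $\delta$, with perfect monitoring and no correlation device. We prove that it is undecidable whether repeating a given pure action profile is an SNE, whether doing so is Pareto efficient, and whether the repeated game has any SNE. This holds with three agents for every sufficiently small rational $\delta>0$, and with $O\big(\frac{1}{1-\delta}\log\frac{2}{1-\delta}\big)$ agents for every rational $\delta\in(0,1)$. For the verification of stationary profiles, the second bound is tight up to the logarithm, since the problem is in $\mathcal P$ with at most $\frac1{1-\delta}$ agents. The first is tight when $1/\delta$ is an integer, since we show that the two--agent problem is then decidable.
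\end{abstract}

\section{Introduction}

Nash equilibrium (NE) protects a strategy profile against single agents. When agents can agree to deviate together, the corresponding concept is Aumann's \emph{strong Nash equilibrium} (SNE)~\cite{aumann}. Even recognizing an SNE is not obviously easy: the members of a coalition randomize independently, so the utilities they can reach form a non--convex set. Gatti, Rocco, and Sandholm~\cite{grs} showed that verification is nevertheless in $\mathcal P$ for any fixed number of agents. They reduced it to testing Pareto efficiency, and solved that problem with the small--support algorithm of~\cite{hhms}. Deciding whether an SNE exists is $\mathcal{NP}$--hard~\cite{cs} and, with a fixed number $n\ge3$ of agents, $\exists\mathbb R$--complete~\cite{bh}. Pure SNEs of graphical games are studied in~\cite{ggs}.

These results concern games that are played once. Aumann, however, introduced the concept in order to study repeated play. For NE, repetition adds nothing to the verification problem: repeating a profile is an NE of the repeated game exactly when the profile is an NE of the stage game. We ask whether the theorem of~\cite{grs} survives discounted repetition as well, with the same input (a utility table and a profile) and the same independent randomization.

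Without public randomization, the feasible utilities of a discounted repeated game are known to form a convex set when agents are patient, but not in general~\cite{sorin,fm}. Deciding whether a \emph{pure} play reaches a target is related to the target discounted--sum problem, which is decidable when the discount factor is the inverse of an integer and was left open in general~\cite{bho,cfw}. Undecidability is known in richer models, where it is obtained from hidden states~\cite{mhc}, from an adversary~\cite{cfksw}, or from incentive constraints in a stochastic game~\cite{uw}. Teams that randomize independently against an opponent are studied in~\cite{brice}. A deviation of the grand coalition in a repeated game has no states, no adversary, and no incentive constraints. We are not aware of an earlier undecidability result for this purely cooperative problem.

Let $\delta\in(0,1)$ be a fixed rational discount factor and let $\eps=1-\delta$. We assume perfect monitoring and no correlation device, and we prove the following.
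\begin{itemize}
\item \emph{Verification}. It is undecidable whether the repetition of a given pure action profile is an SNE, and whether it is Pareto efficient. Three agents suffice when $\delta$ is below an absolute constant, and $O(\eps^{-1}\log(2/\eps))$ agents suffice for every $\delta$. With at most $1/\eps$ agents, SNE verification for stationary profiles is in $\mathcal P$, by a short adaptation of~\cite{sorin,fm}. Hence we determine, up to a logarithmic factor, the number of agents at which verification becomes undecidable.
\item \emph{Finding}. In the same undecidable range, no algorithm decides whether an SNE exists. It was asked in~\cite{grs} whether SNE finding can be written as finitely many necessary and sufficient constraints. For repeated games in this range there is no computable formulation by polynomial constraints, even with unbounded integer variables.
\item \emph{Two agents}. When $1/\delta$ is an integer, SNE verification for stationary profiles is decidable with two agents. For small $\delta$ of this form, undecidability therefore starts at exactly three agents.
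\item \emph{Mixed--strategy deviations}. When $1/\delta$ is an integer, domination by a pure play and domination by a correlated strategy are both decidable, with any number of agents. Thus the cause of undecidability is independent mixing, the feature singled out in~\cite{grs}. The deviations in our reduction use one coin toss, by one agent, in the first round.
\end{itemize}

The idea of the reduction is that a coin toss multiplies the utility of an infinite play by a probability. We force the odds of the coin to encode all the symbols written during a computation. The multiplication then shifts this string, so that it can be compared with the symbols read.

\section{Game--theoretic preliminaries}

A strategic--form game $G$ consists of:
\begin{itemize}
\item a set $N=\{1,\dots,n\}$ of agents;
\item a finite set $A_i$ of actions for each agent $i$;
\item a utility vector $u(a)\in\mathbb Q^n$ for each action profile $a$.
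\end{itemize}
We extend $u$ to mixed profiles $\x=(\x_1,\dots,\x_n)$ by expectation. In the repeated game $G^\delta$, the game $G$ is played in rounds $t=0,1,\dots$. A strategy $\sigma_i$ maps each finite history of action profiles to a distribution over $A_i$, and the agents draw their actions independently. A strategy profile $\sigma$ has utility vector
\[
U(\sigma)=\mathbb E_\sigma\Big[\sum_{t\ge0}\delta^t u(a^t)\Big].
\]
The \emph{stationary} profile $\x^\infty$ plays $\x$ after every history. In decision problems, $\x$ is rational.

A profile $\sigma$ is an SNE if no non--empty coalition can change its members' strategies so that each member strictly gains, the other strategies being fixed. It is \emph{weakly Pareto efficient} if the coalition $N$ has no such deviation. It is \emph{strongly Pareto efficient} if no profile is at least as good for every agent and strictly better for one. For $\delta=0$ these are the notions of~\cite{grs}. Unlike NE, SNE is not preserved by repetition.

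\begin{exam}
Two agents each choose among $a,b,c$. The profiles $(a,a)$, $(b,b)$, $(c,c)$ give $(4,0)$, $(0,4)$, $(1,1)$, and all others give $(0,0)$. Under independent mixing, the probabilities of these three profiles satisfy $\sqrt{p_a}+\sqrt{p_b}+\sqrt{p_c}\le1$ by the Cauchy--Schwarz inequality. This excludes $p_a,p_b>(1-p_c)/4$, so the NE $(c,c)$ is an SNE of the stage game. With $\delta=\frac12$, repeating it gives $(2,2)$, whereas playing $(a,a)$ once and then $(b,b)$ forever gives $(4,4)$.
\end{exam}

We write $\|\cdot\|$ for the maximum norm, $\one$ for the all--ones vector, and $[\,\cdot\,]$ for the indicator of a condition. An inequality $v>v'$ between vectors is strict in every coordinate. The classes $\Sigma_1$ and $\Pi_1$ consist of the recursively enumerable sets and of their complements. We use the following fact, on which~\cite{hhms,grs} are also based.

\begin{lem}[Shapley and Snow~\cite{ss}]\label{lem:support}
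If some convex combination of finitely many vectors in $\mathbb R^d$ is $>0$, then so is a convex combination of at most $d$ of them.
\end{lem}

\section{SNE verification}

We begin with the easy range. The scheduling argument below is that of~\cite{sorin,fm}.

\begin{thm}\label{thm:patient}
For fixed $n$ and $\delta\in(0,1)$ with $n\le1/\eps$, deciding whether $\x^\infty$ is an SNE of $G^\delta$ is in $\mathcal P$. The same holds for weak Pareto efficiency.
\end{thm}

\begin{proof}
For a coalition $C$, let $P_C$ be the convex hull of the vectors $u_C(a_C,\x_{-C})$, where $a_C$ ranges over the joint actions of $C$. Every deviation of $C$ has $\eps U_C\in P_C$.

Conversely, suppose that a point of $P_C$ is $>u_C(\x)$. By Lemma~\ref{lem:support}, such a point is given by a distribution $\mu$ on at most $n$ joint actions. One of them has weight at least $1/n\ge\eps$. Play it, subtract $\eps$ from its weight, divide all weights by $\delta$, and repeat. The weights remain a distribution on at most $n$ joint actions, and the resulting play has $\eps\sum_t\delta^t[a^t_C=a_C]=\mu(a_C)$ for all $a_C$. So $C$ has a profitable deviation. It therefore suffices to solve one linear program per coalition.
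\end{proof}

Our main result is that a logarithmic factor more agents makes the problem undecidable.

\begin{thm}\label{thm:main}
There are absolute constants $\delta_0>0$ and $C_0$ with the following property. Fix a rational $\delta\in(0,1)$ and an integer $n\ge3$ such that
\begin{equation}\label{eq:range}
\delta\le\delta_0\qquad\text{or}\qquad n\ge\frac{C_0}{\eps}\log\frac2\eps .
\end{equation}
Given an $n$--agent game $G$ and a pure action profile $a$, deciding whether $a^\infty$ is an SNE of $G^\delta$ is $\Pi_1$--complete, and hence undecidable. So is deciding whether $a^\infty$ is weakly Pareto efficient. Deciding strong Pareto efficiency is $\Pi_1$--hard.
\end{thm}

Fix a deterministic Turing machine $\mathcal M$, with a one--way infinite tape, such that
\[
H=\{k\ge1:\mathcal M\text{ halts on input }1^k\}
\]
is $\Sigma_1$--complete. We reduce from $H$ through an intermediate object, which describes a coin toss followed by one of two pure plays.

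A \emph{two--track system} of dimension $d$ and discount $\delta$ consists of a finite alphabet $\Gamma$, a proper subset of \emph{final} letters, a vector $e(s)\in\mathbb Q^d$ for each letter $s$, two vectors $g_0,g_1\in\mathbb Q^d$, and a bounded computable sequence of rationals $c_1,c_2,\dots$. A \emph{plan} $\pi$ consists of probabilities $p_0+p_1=1$ and two infinite words $r^0,r^1$ over $\Gamma$, called tracks. Its \emph{error} on input $k$ and its \emph{final weight} are
\begin{align*}
\err_k(\pi)&=\sum_{j=0,1}p_j\Big(\sum_{t\ge0}\delta^te(r^j_t)-g_j\Big)-(c_k,0,\dots,0),\\
W(\pi)&=\sum_{j=0,1}p_j\sum_{t\ge0}\delta^t\,[r^j_t\text{ is final}].
\end{align*}
The system is \emph{faithful} if the following three conditions hold.
\begin{itemize}
\item[(F1)] If $k\in H$, some plan has $\err_k=0$ and $W>0$.
\item[(F2)] There is $\theta>0$, independent of $k$, such that $k\in H$ whenever some plan has $W>0$ and $\|\err_k\|\le\theta W$.
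\item[(F3)] For each letter $s$ there is a coordinate $i\ge2$ such that $e_i(s')\ge0$ for all letters $s'$, and $e_i(s)>\max\{0,\delta g_{0,i},\delta g_{1,i}\}$.
\end{itemize}
Condition (F3) will force the coin toss to come first. Appending zero coordinates preserves faithfulness.

The proof of Theorem~\ref{thm:main} has four steps:
\begin{itemize}
\item (\emph{Step 1}) we simulate $\mathcal M$ by a finite automaton that reads its own output after a delay;
\item (\emph{Step 2}) we build a faithful system of dimension $2$ for small $\delta$;
\item (\emph{Step 3}) we build a faithful system of dimension $O(\eps^{-1}\log(2/\eps))$ for every $\delta$;
\item (\emph{Step 4}) we turn a faithful system of dimension $n-1$ into $n$--agent games.
\end{itemize}

\subsection{Step 1: computations as chains of tiles}

This step is a version of the classical simulation of a Turing machine by a queue. A configuration of length $L$ lists the first $L$ tape cells, with the state attached to the scanned cell; the remaining cells are blank. We regard a halting configuration as its own successor.

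There are finite automata $\mathcal I$ and $\mathcal S$ that read a pair of words of equal length, letter by letter, and behave as follows. The automaton $\mathcal I$ accepts exactly the pairs $(1^k0^j,C)$ in which $C$ is the initial configuration of length $k+j$ on input $1^k$. The automaton $\mathcal S$ accepts exactly the pairs of configurations $(C,C')$ in which $C'$ is the successor of $C$. Their state sets are disjoint, with initial states $q_I$ and $q_S$. Let $q_F$ be a new state. Number the configuration symbols and a separator $\#$ by $2,\dots,m-1$.

A \emph{tile} $s=(q(s),y(s),\bar q(s),\bar y(s))$ is an instruction: in state $q$, read $y$, move to state $\bar q$, and write $\bar y$. The tiles are:
\begin{itemize}
\item the transitions of $\mathcal I$ and $\mathcal S$, reading the first word and writing the second;
\item $(q,m,q_S,\#)$ for each accepting state $q$ of $\mathcal I$;
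\item $(q,\#,q_S,\#)$ for each accepting state $q$ of $\mathcal S$;
\item $(q,y,q_F,0)$ for each state $q$ of $\mathcal S$ and each symbol $y$ carrying the halting state;
\item the \emph{final} tiles $(q_F,y,q_F,0)$ for $0\le y<m$.
\end{itemize}
Thus $0\le y(s)\le m$ and $0\le\bar y(s)<m$. A \emph{chain} is a finite or infinite sequence of tiles with $q(s_0)=q_I$ and $q(s_{t+1})=\bar q(s_t)$. For an input $k$, put $w_t=[t<k]$. For $L\in\{k,k+1,\dots\}\cup\{\infty\}$, a chain is \emph{$(k,L)$--consistent} if, at each of its positions,
\[
y(s_t)=\begin{cases}w_t&t<L,\\ m&t=L,\\ \bar y(s_{t-L-1})&t>L.\end{cases}
\]

\begin{lem}\label{lem:tiles}
\textup{(a)} In any chain, at most one position reads $m$.
\textup{(b)} If a $(k,L)$--consistent chain contains a final tile, then $k\in H$.
\textup{(c)} If $k\in H$, then for some finite $L$ there is an infinite, eventually constant, $(k,L)$--consistent chain containing a final tile.
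\end{lem}

\begin{proof}
(a) Reading $m$ leaves $\mathcal I$, and no tile returns to it.

(b) The chain leaves $\mathcal I$, so $L$ is finite. Cut the chain into blocks of length $L+1$. The first block consists of an accepting run of $\mathcal I$ and one more tile, so it writes $C_0\#$, where $C_0$ is the initial configuration on $1^k$. By induction, until $q_F$ is entered, each complete later block reads $C_j\#$ and writes $C_{j+1}\#$, where $C_{j+1}$ is the successor of $C_j$. The state $q_F$ is entered only on reading a symbol of some $C_j$ that carries the halting state.

(c) Let $L\ge k$ exceed the space used by $\mathcal M$. Follow the blocks just described until the halting state is read, and move to $q_F$. The final tiles can read any symbol that was written, and they write only zeros.
\end{proof}

\subsection{Step 2: a faithful system of dimension two}

Rename the states so that they are distinct multiples of $4m$ in an interval $[J,1.1J]$, where $J\ge100m$. For rationals $z\in(0,\frac14]$ and $\lambda\in[2.4,2.6]$, we define a system $\mathcal T(z,\lambda)$ with discount $z$. Its letters are the tiles and three further letters $\mathsf0,\mathsf1,\mk$. Its final letters are the final tiles. We set
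\begin{gather*}
e(s)=\big(y(s)+q(s)-z\bar q(s),\ z\bar y(s)\big)\quad\text{for a tile }s,\\
e(\mathsf0)=(0,0),\qquad e(\mathsf1)=(1,0),\qquad e(\mk)=(-m/\lambda,0),\\
g_0=(q_I,-m),\qquad g_1=(0,m/\lambda),\qquad c_k=\sum_{t<k}z^t .
\end{gather*}
Track $0$ is meant to be a consistent chain. Track $1$ is meant to be the word
\[
\omega_L=\mathsf1^k\,\mathsf0^{L-k}\,\mk\,\mathsf0\,\mathsf0\cdots,
\]
which selects the delay. We put $\omega_\infty=\mathsf1^k\,\mathsf0\,\mathsf0\cdots$.

\begin{lem}\label{lem:core}
There is $\xi\in(0,\frac14]$, depending only on the tiles, such that the following holds in $\mathcal T(z,\lambda)$ for all $z\le\xi$, all $\lambda\in[2.4,2.6]$, and all $k$.
\begin{itemize}
\item[\textup{(a)}] If $k\in H$, some plan has $\err_k=0$ and $W>0$.
\item[\textup{(b)}] If a plan has a final letter at position $T$ of either track, and $\|\err_k\|\le\xi z^T$, then $k\in H$.
\end{itemize}
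\end{lem}

\begin{proof}
Write $r,r'$ for the two tracks, and let $(X,Y)=\sum_tz^te(r_t)$ and $(X',Y')=\sum_tz^te(r'_t)$. The two coordinates of the error are
\begin{equation}\label{eq:err}
p_0(X-q_I-c_k)+p_1(X'-c_k),\qquad p_0(m+Y)-p_1(m/\lambda-Y').
\end{equation}

(a) Let $r$ be the chain of Lemma~\ref{lem:tiles}(c), and let $r'=\omega_L$. The states telescope in $X$, and consistency gives
\[
X-q_I-c_k=z^L\Big(m+\sum_{v\ge0}z^{v+1}\bar y(r_v)\Big)=z^L(m+Y).
\]
Also $X'-c_k=-z^Lm/\lambda$ and $Y'=0$. Both expressions in~\eqref{eq:err} vanish for $p_1/p_0=\lambda(m+Y)/m$. Since $p_0>0$, we have $W>0$.

(b) The constants in $O(\cdot)$ depend only on the tiles, and $\xi$ is chosen small with respect to them. Since $Y,Y'=O(z)$, the second coordinate gives $p_0-p_1/\lambda=O(\xi)$. Hence $p_0\ge\frac14$, and $\rho=p_1/p_0$ satisfies $\rho=\lambda+O(\xi)$. Dividing~\eqref{eq:err} by $p_0$, we obtain
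\begin{align}
X-q_I-c_k+\rho(X'-c_k)&=O(\xi z^T),\label{eq:first}\\
m+Y-\rho(m/\lambda-Y')&=O(\xi z^T).\label{eq:second}
\end{align}

We prove the following claim for $t=0,\dots,T+1$: for some $L$, the word $r_0\cdots r_{t-1}$ is a $(k,L)$--consistent chain, and $r'_0\cdots r'_{t-1}$ is a prefix of $\omega_L$. We take $L=\infty$ as long as $\mk$ has not occurred, so that either $L<t$ or $L=\infty$. For $t=T+1$, the final letter must belong to the chain, and Lemma~\ref{lem:tiles}(b) gives $k\in H$.

The claim is empty for $t=0$. Assume it for some $t\le T$, and define:
\begin{itemize}
\item $\hat q=\bar q(r_{t-1})$, or $\hat q=q_I$ if $t=0$;
\item $\alpha(s)=y(s)+q(s)$ for a tile $s$, and $\alpha(s)=e_1(s)$ for the other letters;
\item $f=\bar y(r_{t-L-1})$ and $Q=z^L\big(m+\sum_{v<t-L-1}z^{v+1}\bar y(r_v)\big)$ if $L<t$, and $f=Q=0$ otherwise.
\end{itemize}
The induction hypothesis gives
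\begin{align*}
X-q_I-c_k&=Q+z^t\big(\alpha(r_t)-\hat q-w_t\big)+O(z^{t+1}),\\
X'-c_k&=-[L<t]\,z^Lm/\lambda+z^t\big(\alpha(r'_t)-w_t\big)+O(z^{t+1}).
\end{align*}
It also gives $Y'=O(z^{t+1})$, so~\eqref{eq:second} yields $\rho m/\lambda=m+Y+O(\xi z^t)$. If $L<t$, it follows that
\[
\rho z^Lm/\lambda=Q+z^tf+O(\xi z^t).
\]
Substitute these expressions into~\eqref{eq:first}. The terms $Q$ cancel exactly. After dividing by $z^t$ and using $\rho=\lambda+O(\xi)$, we find that
\[
\Delta=\alpha(r_t)-\hat q-w_t-f+\lambda\big(\alpha(r'_t)-w_t\big)
\]
is $O(\xi)$, with a constant independent of $t$. So $|\Delta|<\frac13$. This inequality determines position $t$ in three stages.

\emph{Types of letters.} If $r'_t$ is a tile, then $\Delta\ge2.4(J-1)-1.1J-2m>1$. If neither letter is a tile, then $\Delta\le1-J+2.6<-1$. Hence $r_t$ is a tile and $r'_t$ is not.

\emph{The input.} Now $\lambda\alpha(r'_t)=\lambda[r'_t=\mathsf1]-m[r'_t=\mk]$. So $\Delta$ is an integer plus $\lambda([r'_t=\mathsf1]-w_t)$. Since $\lambda$ is at distance at least $0.4$ from the integers, we get $[r'_t=\mathsf1]=w_t$ and $\Delta=0$. That is,
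\[
\big(q(r_t)-\hat q\big)+\big(y(r_t)-w_t-f-m[r'_t=\mk]\big)=0.
\]

\emph{The state and the symbol.} The first bracket is a multiple of $4m$, and the second has absolute value at most $2m$. So both vanish, and $r_0\cdots r_t$ is a chain. If $r'_t\ne\mk$, the claim holds for $t+1$ with the same $L$. If $r'_t=\mk$, then $w_t=0$, so $t\ge k$. Moreover $y(r_t)\ge m$, so $r_t$ reads $m$. By Lemma~\ref{lem:tiles}(a) no earlier position reads $m$, and hence $L=\infty$. The claim then holds for $t+1$ with $L=t$.
\end{proof}

\begin{lem}\label{lem:small}
For every rational $\delta\in(0,\xi]$ there is a faithful system of dimension $2$.
\end{lem}

\begin{proof}
In $\mathcal T(\delta,\frac52)$, add $(0,m)$ to every $e(s)$, and add $(0,m/\eps)$ to $g_0$ and $g_1$. The errors are unchanged, so (F1) holds. If $T$ is the first position of a final letter in either track, then $W\le2\delta^T$. So (F2) holds with $\theta=\xi/2$. Finally, $e_2(s)\ge m$ for all $s$ and $\delta g_{j,2}\le m/2$, which gives (F3).
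\end{proof}

\subsection{Step 3: a faithful system for every discount factor}

For larger $\delta$, we add a clock that admits a letter of the previous system only once every $K$ rounds. The clock relies on a point having only one expansion, a phenomenon familiar from overlapping Sierpi\'nski gaskets~\cite{bms}. Here it must control both tracks at once.

\begin{lem}\label{lem:clock}
For every rational $\delta\in(0,1)$ there is a faithful system of dimension $O(\eps^{-1}\log(2/\eps))$.
\end{lem}

\begin{proof}
Let $\kappa\in(0,\xi]$ be a sufficiently small constant, depending only on the tiles. Let $K$ be the least integer with $\beta:=\delta^K\le\kappa\eps^2$. Since $\ell:=\ln(1/\delta)\ge\eps$, we have $K=O(\eps^{-1}\log(2/\eps))$.

Choose a rational $\lambda\in[2.4,2.6]$ such that $\ln\lambda$ is at distance at least $\eps/100$ from $\ell\mathbb Z$. This is possible because $[\ln2.4,\ln2.6]$ contains an interval of length $0.08\eps$, and such an interval contains at most one point of $\ell\mathbb Z$.

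The new system has the two coordinates of $\mathcal T(\beta,\lambda)$ and $2K$ further coordinates, called \emph{bins} and indexed by $(j,i)\in\{0,1\}\times\{0,\dots,K-1\}$.
\begin{itemize}
\item Its letters are the triples $(j,i,s)$, where $s$ is a letter of $\mathcal T(\beta,\lambda)$ and $s=\mathsf0$ unless $i=0$. A triple is final if $s$ is.
\item The vector of $(j,i,s)$ is $e(s)$, extended by $1$ in bin $(j,i)$ and $0$ in the other bins.
\item The vector $g_j$ is extended by $\delta^i/(1-\beta)$ in each bin $(j,i)$ and $0$ in each bin $(1-j,i)$.
\item The sequence $c_k$ is that of $\mathcal T(\beta,\lambda)$.
\end{itemize}
Condition (F3) holds with the bin of the letter as coordinate, since $\delta/(1-\beta)<1$. For (F1), take the plan of Lemma~\ref{lem:core}(a), and replace each letter $s$ of track $j$ by the block $(j,0,s),(j,1,\mathsf0),\dots,(j,K-1,\mathsf0)$.

We prove (F2) with $\theta=\eps\beta^2$. Consider a plan with $W>0$ and $\|\err_k\|\le\theta W$, and let $T$ be the first position of a final letter. Then $W\le\delta^T/\eps$, so $\|\err_k\|\le\beta^2\delta^T$.

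The second coordinate of every letter lies in $[0,\beta m]$. The second coordinate of the error therefore gives $p_0-p_1/\lambda=O(\beta/\eps)=O(\kappa\eps)$. Hence $p_0,p_1\ge\frac14$, and $\ln(p_1/p_0)$ is at distance at least $\eps/200$ from $\ell\mathbb Z$.

Regard position $t$ of track $j$ as a \emph{piece} of size $p_j\delta^t$, placed in the bin of its letter. Call $(j,t\bmod K)$ its \emph{home}. The error in a bin is the total size placed there, minus the total size of the pieces whose home it is. By the previous paragraph, any two pieces have different sizes, and the ratio of the smaller to the larger is at most $e^{-\eps/200}\le1-\eps/400$.

We claim that every piece of size at least $\beta\delta^T/4$ is placed at home. Otherwise, let $P$ be the size of the largest misplaced piece, and consider the bin in which it is placed. All larger pieces whose home is this bin are placed there. The remaining pieces whose home is this bin form a geometric sequence of ratio $\beta$, with first term at most $(1-\eps/400)P$. So the error in the bin is at least
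\[
P-\frac{1-\eps/400}{1-\beta}\,P\ \ge\ \frac{\eps P}{800}\ \ge\ \frac{\eps\beta\delta^T}{3200}\ >\ \beta^2\delta^T,
\]
which is a contradiction.

In particular, all pieces with $t<T+K$ are at home. Hence $T=KT'$ for an integer $T'$, and before position $T+K$ only multiples of $K$ carry a letter $s\ne\mathsf0$. Form a plan for $\mathcal T(\beta,\lambda)$ from the same probabilities and the letters $s$ at positions $0,K,\dots,KT'$, followed by $\mathsf0$ forever. The discarded positions contribute $O(\delta^{T+K}/\eps)$. So the new plan has error at most
\[
\beta^2\delta^T+O(\beta\delta^T/\eps)\le\xi\beta^{T'}.
\]
It has a final letter at position $T'$, and Lemma~\ref{lem:core}(b) gives $k\in H$.
\end{proof}

\subsection{Step 4: from a faithful system to games}\label{sec:games}

Fix a faithful system of dimension $n-1\ge2$. For $e\in\mathbb R^{n-1}$ and $v\in\mathbb R^n$, let
\[
\iota(e)=\Big(e_1,\dots,e_{n-1},-\sum_ie_i\Big),\qquad h(v)=\frac1n\sum_iv_i,\qquad\Phi(v)=nh(v)-\tfrac12\|v\|.
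\]
Note that $h(\iota(e))=0$ and $\|\iota(e)\|\ge\|e\|$. The function $\Phi$ is positively homogeneous and superadditive, and $|\Phi(v)|\le(n+1)\|v\|$. Every non--zero $v\ge0$ has $\Phi(v)>0$.

We define a game $G_k$. Agent $1$ has actions $\Gamma\cup\{\out,\spl_0,\spl_1\}$. Every other agent has actions $\Gamma\cup\{\out,\spl\}$. The \emph{label} of $\spl_j$ is $\spl$, and every other action is its own label. An action profile is \emph{coordinated} if all its labels agree, in which case we name it by the action of agent $1$. For constants $\gamma,\eta\in(0,1]$, put
\begin{align*}
\bar u(s)&=\iota(e(s))+\gamma\big(1+\eta[s\text{ is final}]\big)\one\qquad(s\in\Gamma),\\
\bar u(\spl_j)&=-\delta\,\iota(g_j)-(\gamma\delta/\eps)\one,\\
v_k&=\delta\,\iota(c_k,0,\dots,0).
\end{align*}
The utilities of $G_k$ are as follows.
\begin{itemize}
\item The coordinated profile $\out$ gives $0$ to everyone.
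\item Every other coordinated profile $a$ gives $\bar u(a)-\eps v_k$.
\item At an uncoordinated profile, an agent who does not play $\out$ gets $-M$. An agent who plays $\out$ gets $M$ if she is the only one to do so, and $0$ otherwise.
\end{itemize}
The constants are positive rationals that do not depend on $k$. They are chosen in this order.
\begin{enumerate}
\item Choose $R$ so that $\|v_k\|\le R$, and $\|u(a)\|\le\eps R$ at every coordinated profile, for all $k$ and all $\gamma,\eta\in(0,1]$.
\item Choose $\eta\le\min\{\eps/2,\ \theta/(2n+4R+1)\}$ and $\zeta>0$ so that, for every letter $s$ and its coordinate $i$ in (F3),
\begin{equation}\label{eq:zeta}
e_i(s)-(1+\eta)\max\{0,\delta g_{0,i},\delta g_{1,i}\}\ge\zeta .
\end{equation}
\item Let $\gamma=\min\{1,\zeta\eps/(4n)\}$ and $M=6(n+1)R$.
\end{enumerate}
Since $n\ge3$, the utilities at an uncoordinated profile $a$ sum to at most $-M$. Hence
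\begin{equation}\label{eq:bad}
\Phi(-u(a))\ge M/2 .
\end{equation}

A plan $\pi$ defines a strategy profile: in round $0$ the agents play $\spl_j$ with probability $p_j$, and then they play the letters of $r^j$. Only agent $1$ randomizes, and she does so once. Summing the utilities gives
\begin{equation}\label{eq:plan}
U(\pi)=\delta\big(\iota(\err_k(\pi))+\gamma\eta W(\pi)\one\big).
\end{equation}

We must now control all the other strategy profiles. Call a strategy profile \emph{clean} if after every history there is a label that all agents choose with probability one. A clean profile has $\|U\|\le R$.

\begin{lem}\label{lem:clean}
If some profile has $\Phi(U)>0$, then some clean profile does.
\end{lem}

\begin{proof}
By continuity, we may assume that the profile $\sigma$ repeats a fixed letter from some round $T$ on. We show by induction on $T$ that some clean profile has a utility $w^*$ with $\Phi(w^*-U(\sigma))\ge0$. The lemma then follows by superadditivity. The case $T=0$ is immediate.

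Let $\x(a)$ be the probability of the action profile $a$ in round $0$. Apply the induction hypothesis to the continuation after each $a$, obtaining a clean utility $w_a$. Then $w=\sum_a\x(a)(u(a)+\delta w_a)$ satisfies $\Phi(w-U(\sigma))\ge0$.

For a label $l$, let $\mu(l)$ be the probability that agent $1$ chooses it in round $0$, and $\nu(l)$ the probability that all the other agents do. Let $l^*$ maximize $\mu(l)\nu(l)$, and let $\chi$ be the probability of an uncoordinated profile. By the inequality of arithmetic and geometric means,
\[
\chi\ \ge\ \sum_{l\ne l^*}\big(\mu(l)\nu(l^*)+\mu(l^*)\nu(l)\big)\ \ge\ 2\sum_{l\ne l^*}\mu(l)\nu(l).
\]
Let $w^*$ be the expectation of $u(a)+\delta w_a$ conditional on all labels being $l^*$. This is the utility of a clean profile. If the conditioning event has probability zero, let $w^*$ be any clean utility.

In the sum $w^*-w=\sum_a\x(a)(w^*-u(a)-\delta w_a)$, the profiles coordinated on $l^*$ contribute zero in total. The other coordinated profiles have probability at most $\chi/2$. By superadditivity and~\eqref{eq:bad},
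\[
\Phi(w^*-w)\ \ge\ \chi\Big(\frac M2-2(n+1)R\Big)-\frac\chi2\cdot2(n+1)R\ =\ 0 .\qedhere
\]
\end{proof}

\begin{lem}\label{lem:game}
If $k\in H$, some profile of $G_k^\delta$ has $U>0$. If $k\notin H$, every profile has $\Phi(U)\le0$.
\end{lem}

\begin{proof}
The first statement follows from (F1) and~\eqref{eq:plan}. For the second, suppose that some profile has $\Phi(U)>0$. By Lemma~\ref{lem:clean} we may take it to be clean. It does not play $\out$ forever, and deleting its initial $\out$ rounds multiplies $U$ by a positive number. So we may assume that it begins with a letter or with $\spl$. From $\Phi(U)>0$ we get
\begin{equation}\label{eq:cone}
h(U)>0,\qquad\|U\|<2nh(U).
\end{equation}

\emph{The profile cannot begin with a letter $s$.} Suppose that it does. Let $S=\sum_t\delta^t\Pr[\text{round $t$ has label }\spl]$. The letters have total discounted probability at most $1/\eps-S$, so
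\[
0<h(U)\le\gamma\big((1+\eta)(1/\eps-S)-\delta S/\eps\big).
\]
This gives $S<1+\eta$ and $h(U)\le2\gamma/\eps$. Let $i$ be the coordinate of $s$ in (F3). Then $v_k$ vanishes in coordinate $i$, and all letters are non--negative there. So~\eqref{eq:zeta} gives $U_i-h(U)\ge\zeta$. But~\eqref{eq:cone} gives $U_i-h(U)<4n\gamma/\eps\le\zeta$, a contradiction.

\emph{The profile is close to a plan.} The profile therefore begins with $\spl$. Let $p_j$ be the probability of $\spl_j$. After $\spl_j$, the agents play a deterministic sequence of $\tau_j\le\infty$ letters, followed by $\out$ or $\spl$ if $\tau_j$ is finite. Let $r^j$ consist of these letters followed by a fixed non--final letter forever. This defines a plan $\pi$, and
\[
U=U(\pi)+\delta\sum_{j:\tau_j<\infty}p_j\delta^{\tau_j}(w_j-w^\circ).
\]
Here $w_j$ is the utility of a clean profile beginning with $\out$ or $\spl$, and $w^\circ$ is the utility of repeating the fixed letter. We have $h(w_j)\le\delta\gamma(1+\eta)/\eps$ and $h(w^\circ)=\gamma/\eps$. Since $\eta\le\eps/2$, it follows that $h(w_j-w^\circ)\le-\gamma/2$.

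Put $Z=\sum_{j:\tau_j<\infty}p_j\delta^{\tau_j}$ and $W=W(\pi)$. By~\eqref{eq:plan},
\[
0<h(U)\le\delta\gamma(\eta W-Z/2).
\]
Thus $W>0$ and $Z<2\eta W$, and~\eqref{eq:cone} gives $\|U\|<2n\delta\eta W$. Using~\eqref{eq:plan} again,
\[
\|\err_k(\pi)\|\ \le\ \|U\|/\delta+2RZ+\eta W\ \le\ (2n+4R+1)\eta W\ \le\ \theta W.
\]
By (F2), $k\in H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\delta_0=\xi$. Under~\eqref{eq:range}, with $C_0$ large enough, Lemma~\ref{lem:small} or Lemma~\ref{lem:clock} provides a faithful system, which we pad to dimension $n-1$. The game $G_k$ is computable from $k$, and $\out^\infty$ has utility $0$.

If some agent plays $\out$ forever, no other agent ever gets a positive stage utility. So no proper coalition has a profitable deviation from $\out^\infty$. By Lemma~\ref{lem:game}, if $k\notin H$ then $\out^\infty$ is strongly Pareto efficient, and hence an SNE. If $k\in H$, it is not even weakly Pareto efficient. This proves the three hardness claims.

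For membership in $\Pi_1$, note that strict gains survive small changes of a deviation. So if a coalition can profitably deviate from $\x^\infty$, it can do so with rational probabilities for finitely many rounds, returning to $\x$ afterwards. Such deviations can be enumerated, and their utilities can be computed exactly.
\end{proof}

The construction also gives a single repeated game whose feasible utilities cannot be tested.

\begin{cor}
For rational $\delta\in(0,1)$ and $n\ge3$ satisfying~\eqref{eq:range}, there is a fixed $n$--agent game $\bar G$ for which it is undecidable, given $v\in\mathbb Q^n$, whether some profile of $\bar G^\delta$ has $U>v$.
\end{cor}

\begin{proof}
Delete the action $\out$. Give utility $\bar u$ to coordinated profiles and $-M\one$ to the others. Asking for $U>v_k$ is the same as asking for $U>0$ after subtracting $\eps v_k$ from all stage utilities. The translated game agrees with $G_k$ on its coordinated profiles. It also satisfies~\eqref{eq:bad}, because $\Phi(M\one+\eps v_k)\ge(n-\frac12)M-R/2$. Lemmas~\ref{lem:clean} and~\ref{lem:game} use nothing else about the game, so the answer is positive exactly when $k\in H$.
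\end{proof}

\section{SNE finding}

An SNE need not be stationary, so ruling out $\out^\infty$ does not by itself rule out an SNE. The reward $M$ for being the only agent to play $\out$ takes care of the other candidates.

\begin{thm}\label{thm:exist}
For rational $\delta\in(0,1)$ and $n\ge3$ satisfying~\eqref{eq:range}, deciding whether $G^\delta$ has an SNE, given an $n$--agent game $G$, is $\Pi_1$--hard, and hence undecidable.
\end{thm}

\begin{proof}
We show that every NE of $G_k^\delta$ has utility $0$. Playing $\out$ forever guarantees $0$, so every NE has $U\ge0$. Let $S^*$ be the supremum of $\sum_iU_i$ over all NEs. It is finite and non--negative.

Take an NE, and let $p$ be the probability that nobody plays $\out$ in round $0$. Agent $1$ gets at least $Mp$ by playing $\out$ forever, so $Mp\le U_1\le S^*$. The stage utilities sum to at most $n\eps R$ when nobody plays $\out$, and to at most $0$ otherwise. The continuation after any action profile of positive probability is again an NE. Therefore
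\[
\sum_iU_i\ \le\ pn\eps R+\delta S^*\ \le\ \Big(\frac{nR}{M}\,\eps+\delta\Big)S^* .
\]
The coefficient is smaller than $1$, so $S^*=0$.

If $k\in H$, Lemma~\ref{lem:game} shows that the grand coalition can improve on every NE, so there is no SNE. If $k\notin H$, then $\out^\infty$ is an SNE.
\end{proof}

The algorithms of~\cite{grs} are built on mixed--integer programming. By a \emph{program} we mean a finite system of polynomial equations and inequalities, with rational coefficients, in real and integer variables. The variables need not be bounded.

\begin{cor}
For rational $\delta\in(0,1)$ and $n\ge3$ satisfying~\eqref{eq:range}, no algorithm maps every $n$--agent game $G$ to a program that is feasible exactly when $G^\delta$ has an SNE. The same holds for the property that a given pure stationary profile is an SNE.
\end{cor}

\begin{proof}
The feasible programs are recursively enumerable: try all values of the integer variables, and decide the remaining real system by Tarski's procedure~\cite{tarski}. Applying the supposed algorithm to the games $G_k$ would therefore enumerate the complement of $H$.
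\end{proof}

\section{SNE verification with 2 agents}

The system of Step 2 uses two equations, and these require three agents. We now show that the third agent is needed. Since pure plays can already produce a Cantor set of utilities, the main task is to reduce the continuations to a finite list.

\begin{thm}\label{thm:two}
Let $1/\delta\ge2$ be an integer. Given a two--agent game $G$ and a profile $\x$, it is decidable whether $\x^\infty$ is weakly Pareto efficient in $G^\delta$, and whether it is an SNE.
\end{thm}

\begin{proof}
Single agents cannot gain exactly when $\x$ is an NE of $G$, so it suffices to treat efficiency. Subtract $u(\x)$ from the utilities and rescale them to integers. We must decide whether some profile has $U>0$. There are three steps.

\emph{Step 1: one round of randomization suffices.} Suppose that some profile has $U>0$. By continuity, we may assume that it repeats a fixed action profile after finitely many rounds. Each agent's strategy is then equivalent to a mixture of finitely many pure strategies. Apply Lemma~\ref{lem:support} to agent $1$ and then to agent $2$. Each agent now mixes at most two pure strategies, which gives at most four plays. If they all coincide, there is no randomization. Otherwise, consider the first round in which they disagree.

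If both agents' two strategies prescribe different actions in that round, the four plays separate there, and all continuations are pure. Suppose instead that only one agent's strategies do. Then any two distinct plays among the four first differ in the action of a single agent. By Lemma~\ref{lem:support}, a convex combination of at most two of the plays has utility $>0$, and it can be realized by one randomization where they first differ.

In every case, we obtain a pure prefix, one round of possibly mixed actions, and pure continuations.

\emph{Step 2: finitely many prefixes matter.} Choose an integer $R$ with $\|u(a)\|<\eps R$ for all $a$, so that every profile has $\|U\|<R$. The \emph{balance} $b\in\mathbb Z^2$ of a pure prefix starts at $0$ and is updated by $b\mapsto(b+u(a))/\delta$. If a prefix of length $T$ has balance $b$ and its continuation has utility $U'$, the total utility is $\delta^T(b+U')$.

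A coordinate of the balance that is at least $R$ stays so, and likewise for one that is at most $-R$. Truncating the coordinates to $[-R,R]$ does not change the signs of $b+U'$. The truncated balances thus form a finite graph, as in~\cite{bho,cfw}. A pure play gives agent $i$ a positive utility exactly when coordinate $i$ eventually reaches $R$.

If $(R,R)$ is reachable, there is a pure play with $U>0$. Assume that it is not. For a reachable vertex $b$ and an action profile $a$, let
\[
P_a=\big\{(b+u(a))/\delta+w:\ w\text{ is the utility of a pure play}\big\}.
\]
By Step 1, it remains to decide, for each reachable $b$, whether there are mixed actions $\mathbf y_1,\mathbf y_2$ and points $w_a\in P_a$ such that
\begin{equation}\label{eq:two}
\sum_a\mathbf y_1(a_1)\,\mathbf y_2(a_2)\,w_a>0 .
\end{equation}

\emph{Step 3: finitely many continuations matter.} Let $P_a^i=\{w\in P_a:w_i\le0\}$. Since $(R,R)$ is not reachable, $P_a=P_a^1\cup P_a^2$. The points of $P_a^i$ come from the infinite paths that start at the $a$--successor of $b$ and avoid the vertices with $i$--th coordinate $R$. Over these paths, any linear function of the discounted utility is maximized by always leaving each vertex along the same edge. This is the optimality of stationary deterministic policies in discounted Markov decision processes~\cite{puterman}, applied after removing dead ends. The paths of this kind give a finite, computable set $F_a^i\subseteq P_a^i$ of rational points. By separation, $P_a^i$ lies in the convex hull of $F_a^i$.

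We claim that if~\eqref{eq:two} has a solution, then it has one with $w_a\in F_a^1\cup F_a^2$ for every $a$. We replace the points one at a time, changing $\mathbf y_1,\mathbf y_2$ as needed. Fix $a=(a_1,a_2)$, choose $i$ with $w_a\in P_a^i$, and write $w_a$ as a convex combination of points $f\in F_a^i$.

With $\mathbf y_2$ fixed, the sum in~\eqref{eq:two} is a convex combination of the averages of the rows other than $a_1$, and of the averages of row $a_1$ with $w_a$ replaced by each $f$. By Lemma~\ref{lem:support}, two of these vectors suffice. If at most one of them comes from row $a_1$, the replacement is done. Otherwise both do, say with $f$ and $f'$. Then a convex combination of $f$, $f'$, and the other entries of row $a_1$ is $>0$. Again two vectors suffice. They cannot be $f$ and $f'$, because both have a non--positive $i$--th coordinate. So agent $1$ can play $a_1$, agent $2$ can mix, and $w_a$ can be taken to be $f$ or $f'$. This proves the claim.

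There are finitely many choices of the points $w_a$ from these sets. For each choice, \eqref{eq:two} is a one--shot problem, which is decided as in~\cite{grs} or by~\cite{tarski}.
\end{proof}

The finite graph of Step 2 exists for any number of agents. So, when $1/\delta$ is an integer, domination by a pure play is always decidable. If the agents can correlate in every round, the feasible utilities form a polytope and domination is a linear program. Theorem~\ref{thm:main} shows that independent randomization, which lies between these two cases, is undecidable in the range~\eqref{eq:range}.

\section{Conclusions and future work}

We studied SNE in discounted repeated games with perfect monitoring and no correlation device. With three agents, the verification of stationary profiles is in $\mathcal P$ at $\delta=0$ by~\cite{grs}, is undecidable at every rational $\delta\in(0,\delta_0]$, and is in $\mathcal P$ again for $\delta\ge\frac23$. For a general rational $\delta\in(0,1)$, the least number of agents at which it is undecidable lies between $1/\eps$ and $O(\eps^{-1}\log(2/\eps))$.

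These results concern the exact problems. The best gain that a coalition can secure for all its members against a stationary profile can be approximated to any given accuracy by truncating the horizon. The constant $\delta_0$ depends on the size of the machine $\mathcal M$, and we made no attempt to optimize it. We leave three questions open.

\begin{ques}
Is the logarithmic factor in Theorem~\ref{thm:main} necessary?
\end{ques}

\begin{ques}
For which $\delta$ between $\delta_0$ and $\frac23$ is SNE verification with three agents decidable?
\end{ques}

\begin{ques}
Is SNE verification with two agents decidable when $\delta<\frac12$ is rational and $1/\delta$ is not an integer?
\end{ques}

\end{document}
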